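# The Order Condition Suffices for Logit Markov Processes with Partially Observed Aggregate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov process with $J\ge 3$ states whose transition probabilities are unrestricted multinomial logit functions of the lagged marginal distribution. Only $K\ge1$ linear aggregates of that distribution are observed, at $T$ dates. The model has $d=(J-1)(J^2+1)$ unknowns. For every $J$ and every aggregation matrix, we prove that it is generically locally identified if and only if $KT\ge d$. As soon as $KT>d$, it is generically globally identified, up to the labels of the states that the aggregation treats alike. A single series therefore determines all transition probabilities and all unobserved marginal probabilities. We also treat the two epidemiological models of Gourieroux and Jasiak. Seven dates identify the three-state model globally, and nine dates are necessary and sufficient for the five-state model.

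**Keywords:** Markov Process, Aggregate Data, Global Identification, Order Condition, Multinomial Logit, SIR Model, Ax's Theorem.

## 1 Introduction

This paper asks how many aggregate observations are needed to recover a Markov model of contagion whose states are mostly hidden. When all cross-sectional frequencies are available, estimation is a classical problem [see MacRae (1977), and Bernstein, Sheldon (2016) for noisy counts]. Under partial observation, consistent estimation requires that the limiting observed trajectory determine the parameter [see Gourieroux, Jasiak (2020), Whitehouse, Whiteley, Rimella (2023)].

Gourieroux, Jasiak (2020), henceforth GJ, examine this requirement for three states, one of which is observed. Their Proposition 3 shows that the unrestricted homogeneous chain is not identified. Their Proposition 4 states that a triangular model with one logistic transition is generically identified when $T$ is large enough. The argument counts the coefficients of a recursion and gives no bound on $T$. Identification of the five-state model that they fit to French data is inferred by analogy.

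We show that logit contagion gives identification for any number of states and any aggregation matrix, without any zero restriction on the transitions. One scalar observation beyond the number of unknowns is enough for global identification. The resulting number of dates is optimal when $K$ does not divide $d$, and is within one of the optimum otherwise. The same method applies to both epidemiological models of GJ.

The general results that we know of do not cover this setting, because they require some freedom in the design or in the dynamics. Sontag (2002) shows that $2d+1$ generic experiments separate all parameter values that can be separated [see Grohs, Trödler (2026) for neural networks, and Wieck-Sosa, Shalizi (2026) for random features]. Delay embedding theorems use $2d+1$ dates and a generic observation function [Takens (1981), Sauer, Yorke, Casdagli (1991)], or a polynomial perturbation of the dynamics [Navarrete, Viswanath (2018)]. The closest count is that of Barański, Gutman, Śpiewak (2020), who obtain almost sure injectivity with $d+1$ dates after a polynomial perturbation of the observation function. Symbolic methods treat one rational model at a time [see Demin, Pogudin (2026)]. Here there is a single trajectory, and both the observation function and the parametric family are fixed.

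Our main tool is the transcendence theorem of Ax (1971), recently used for other purposes by Améndola, Rodriguez (2026) and Marcotte, Bruna (2026). It lets us derive global identification from local identification of a model augmented with time effects. A passage of this kind, from a rank condition in a larger model to uniqueness in a smaller one, is known for secant varieties [Casarotti, Mella (2023)].

Section 2 presents the models. Section 3 defines identification and relates it to estimation. Section 4 contains the main result, Proposition 2. Section 5 treats the epidemiological models, and Section 6 concludes. The technical proofs are in the Appendices.

## 2 Latent Model and Observations

### 2.1 Latent Model

There are $N$ individuals and $J$ states. The marginal distribution at date $t$ is $p(t)$. We put $n=J-1$ and $V=\{h\in\mathbb R^J:\mathbf 1'h=0\}$, and denote the unit vectors by $\mathbf 1_j$. The logit map is $\pi(v)_j=\exp(v_j)/\sum_l\exp(v_l)$. It is a bijection from vectors modulo constants onto the open simplex.

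**Assumption A1:** The individual histories are independent Markov chains with initial distribution $p(1)$ and transition matrices $P_t=P(e_t,\gamma)$, so that

$$p(t+1)=P_t'\,p(t),\qquad e_t=\exp(\ell_t),\qquad \ell_t=a+bq_t\in\mathbb R^m. \tag{2.1}$$

The vector $q_t$ consists of $r$ components of $p(t)$, and the exponential is taken componentwise. The function $P$ is rational and has no pole for positive $e_t$ and admissible $\gamma$.

The unknown is $z=(p(1),\gamma,a,b)$. It ranges over a connected open set $Z\subset\mathbb R^d$, on which $p(1)$ and all permitted transition probabilities are positive and $a,b$ are unrestricted.

**Example 1 (unrestricted model):** Row $i$ of $P_t$ is $\pi(B_i\,p(t))$, where $B_i$ is an arbitrary $J\times J$ matrix with last row zero. Since $\mathbf 1'p(t)=1$, this has the form (2.1), with $q_t$ the first $n$ components of $p(t)$ and no parameter $\gamma$. Thus

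$$m=Jn,\qquad r=n,\qquad d=n(J^2+1).$$

The homogeneous chains with positive entries correspond to $b=0$.

**Example 2 (three-state model, GJ, Section 4.3):** Write $p(t)=(S_t,I_t,D_t)'$ for the susceptible, infected and deceased. With $\ell_t=a+bI_t$ and $\pi_t=e_t/(1+e_t)$,

$$\begin{aligned}
S_{t+1}&=(1-\mu_1)(1-\pi_t)S_t,\\
I_{t+1}&=(1-\mu_2)I_t+(1-\mu_1)\pi_tS_t,\\
D_{t+1}-D_t&=\mu_1S_t+\mu_2I_t .
\end{aligned}$$

Here $\gamma=(\mu_1,\mu_2)$ and $d=6$.

**Example 3 (five-state model, GJ, Section 5.1):** Write $p(t)=(S_t,U_t,I_t,R_t,D_t)'$ for the susceptible, undetected infected, detected infected, recovered and deceased. Let $\ell_{tk}=a_k+b_kU_t+c_kI_t$ for $k=1,2$, let $\pi_t=\pi(0,\ell_{t1},\ell_{t2})$, and let $s_t=(1-\mu_1)S_t$. Then

$$\begin{aligned}
S_{t+1}&=s_t\pi_{t1},\\
U_{t+1}&=p_{22}U_t+s_t\pi_{t2},\\
I_{t+1}&=p_{23}U_t+p_{33}I_t+s_t\pi_{t3},\\
D_{t+1}-D_t&=\mu_1S_t+\mu_2U_t+\mu_3I_t+\mu_4R_t ,
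\end{aligned}$$

and $R_t$ is given by the unit mass restriction. Here $\gamma=(\mu_1,\dots,\mu_4,p_{22},p_{23},p_{33})$ and $d=17$.

### 2.2 Observations

**Assumption A2:** We observe $Af(t)$, $t=1,\dots,T$, where $f(t)$ is the vector of cross-sectional frequencies and $A$ is a known matrix with $K=\dim A(V)\ge1$.

Thus $K$ counts the independent observed series, excluding the total mass. In Example 1 the matrix $A$ is arbitrary. As in GJ, we observe $D_t$ in Example 2, and $(I_t,D_t)$ in Example 3.

In Example 1, let $\Gamma$ be the group of permutations of the states that leave $A$ unchanged. It acts on $Z$ by relabelling, which has no effect on the distribution of the observations. In Examples 2 and 3, $\Gamma$ is the trivial group.

## 3 Estimation

As $N\to\infty$, the observations converge to $Y(z)=(Ap(1),\dots,Ap(T))$, an analytic function of $z$. We call $z$:

- *locally identified* if it is isolated in $Y^{-1}(Y(z))$;
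- *regular* if the Jacobian of $Y$ at $z$ has rank $d$, which implies local identification;
- *globally identified* if $Y^{-1}(Y(z))=\Gamma z$.

A property is *generic* if it holds outside a Lebesgue null set. Only the true value is taken to be generic. The competing values range over all of $Z$.

The estimator of GJ minimizes $\sum_{t<T}\|p(t+1)-P_t'p(t)\|^2$ subject to $Ap(t)=Af(t)$ for all $t$. We let $p(2),\dots,p(T)$ vary in the closed simplex, and $z$ in a compact $\Gamma$-invariant subset of $Z$ whose interior contains the true value. The following is a version of their Proposition 2.

**Proposition 1:** If the true value is regular and globally identified, then, after a relabelling in $\Gamma$, the estimator of $z,p(2),\dots,p(T)$ is consistent and asymptotically normal at rate $1/\sqrt N$.

**Proof:** Almost surely there are feasible points tending to the true trajectory, so the minimum tends to zero. Every limit point of minimizers is thus an exact trajectory with the true $Y$, hence a relabelling of the true one.

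Now eliminate the linear constraints. The Jacobian of the residuals is injective at the true value, since a null vector is a linearized trajectory along which $Y$ does not vary. The residuals vanish there, so the Hessian of the criterion is positive definite. By the implicit function theorem, the minimizer is locally a smooth function of the data. The central limit theorem and the delta method apply. Q.E.D.

## 4 Identification Condition

### 4.1 Order Condition

If $KT<d$, the Jacobian of $Y$ has rank less than $d$. This rank is constant on an open set of full measure, where the constant rank theorem excludes local identification. The order condition $KT\ge d$ is therefore necessary. Our main result is its converse.

**Proposition 2:** Consider the unrestricted model, with any $J\ge3$ and any matrix $A$ satisfying A2. Let $d=(J-1)(J^2+1)$.

i) A generic $z$ is locally identified if and only if $KT\ge d$. It is then regular.

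ii) If $KT>d$, a generic $z$ is globally identified, and the conclusion of Proposition 1 holds.

*Remark 1:* For $J=3$ and one observed state, the homogeneous chain is under-identified for every $T$ by Proposition 3 of GJ. Adding contagion raises the number of transition parameters from 6 to 18. All 18, together with $p(1)$, are then generically determined by 21 dates, up to the exchange of the two hidden states.

### 4.2 Rank Conditions

Let $\tau$ be the last date such that $e_\tau$ affects $Y$. It equals $T-1$ in Examples 1 and 3, and $T-2$ in Example 2.

The *relaxed model* drops the equations $e_t=\exp(\ell_t)$ and treats $e=(e_1,\dots,e_\tau)$ as free variables. The marginal probabilities are then rational functions of $(p(1),\gamma,e)$. In each example, $q_1$ is free and $e_t$ moves $q_{t+1}$ over an open set. Hence:

**Condition 0:** In the relaxed model, the components of $\gamma,q_1,\dots,q_\tau$ are algebraically independent.

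A first-order perturbation $(\delta z,\delta e)$ of the relaxed model can be described by

$$\xi=\delta z,\qquad u_t=\delta\log e_t-\delta(a+bq_t),\quad t\le\tau .$$

This change of coordinates is triangular and invertible. We write

$$\delta Y=G\xi+Hu, \tag{4.1}$$

where $G$ and $H$ are matrices over the field of rational functions $\mathbb R(z,e)$. At $e_t=\exp(\ell_t)$, the matrix $G$ is the Jacobian of $Y(z)$.

The sequence $u$ is a time effect in the intercepts. If it is constant in time, it amounts to a change of $a$, so $Hu$ lies in the column space of $G$. The next two conditions are statements of linear algebra over $\mathbb R(z,e)$, and so persist over any extension field.

**Condition 1:** The matrix $(G,Hu)$ has rank $d+1$ for every real sequence $u$ that is not constant in time.

**Condition 2:** There is a date $\sigma$, with $r\le\sigma\le\tau-2$, for which the following holds. If a perturbation satisfies $\delta\log e_1=\dots=\delta\log e_\sigma$ and leaves unchanged the observations not involving $e_{\sigma+1},\dots,e_\tau$, then $\delta p(1)=0$, $\delta\gamma=0$ and $\delta e_1=0$.

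**Proposition 3:**

i) In Example 1, $G$ has rank $d$ if $KT\ge d$. Conditions 1 and 2 hold if $KT>d$, with $\sigma=\tau-2$.

ii) In Example 2, $G$ has rank $d$ for $T=6$. Conditions 1 and 2 hold for $T=7$, with $\sigma=3$.

iii) In Example 3, Conditions 1 and 2 hold for $T=9$, with $\sigma=5$.

**Proof:** See Appendices 2 and 3.

### 4.3 From Local to Global Identification

A tilde marks the quantities attached to a competing value $\tilde z$.

**Proposition 4:** In each of the three examples:

i) If $G$ has rank $d$, a generic $z$ is regular.

ii) Under Conditions 1 and 2, a generic $z$ has the following property. For every $\tilde z$ with $Y(\tilde z)=Y(z)$, there are an affine bijection $L$ of $\mathbb R^m$ and an affine map $M$ of $\mathbb R^r$ such that

$$\tilde\ell_t=L(\ell_t),\qquad \tilde q_t=M(q_t),\qquad t\le\tau .$$

Moreover, for $\sigma<t\le\tau$, replace $\log e_t$ by an arbitrary vector $v_t$ and $\log\tilde e_t$ by $L(v_t)$. The two relaxed trajectories still satisfy $\tilde Y=Y$ and $\tilde q_t=M(q_t)$ for $t\le\tau$.

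**Proof:** See Appendix 1.

Part ii) turns an equality between finitely many numbers into an identity between functions. We now solve that identity.

### 4.4 Identification of the Unrestricted Model

**Proof of Proposition 2:** Part i) follows from the order condition and Propositions 3 and 4. For part ii), let $z$ be generic and $Y(\tilde z)=Y(z)$. View $M$ as an affine map of the hyperplane $\mathbf 1'p=1$, and put $x=p(\sigma+1)$. For all $v=(v_1,\dots,v_J)$ with $v_i\in\mathbb R^J/\mathbb R\mathbf 1$, Proposition 4 gives

$$M\Big(\sum_i x_i\pi(v_i)\Big)=\sum_i\tilde x_i\,\pi(L(v)_i). \tag{4.2}$$

Both sums range over the whole open simplex. So $M$ maps the simplex onto itself and is a permutation of the coordinates. The observation at date $\sigma+2$ gives $AM=A$, that is, $M\in\Gamma$. After relabelling $\tilde z$, we may assume that $M$ is the identity. Then $\tilde p(t)=p(t)$ for $t\le\tau$.

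Let $L^0$ be the linear part of $L$. Choose $v$ such that no $v_i$ and no $(L^0v)_i$ has tied coordinates. Apply (4.2) to $\lambda v$ and let $\lambda\to\infty$, so that each logit tends to a unit vector. Generically, the subsets of $\{x_1,\dots,x_J\}$ have distinct sums. It follows that, for each $i$, the vectors $v_i$ and $(L^0v)_i$ have their largest coordinate at the same index.

Suppose that $w_i=0$ and $(L^0w)_i\ne0$ for some $w$. Along $v+\lambda w$, the maximizing index of the $i$-th block is fixed. That of its image under $L^0$ differs between $\lambda\to+\infty$ and $\lambda\to-\infty$, a contradiction. Hence $L(v)_i=L_i(v_i)$ for some affine bijections $L_i$.

By (4.2), the difference $\pi(v_i)-\pi(L_i(v_i))$ is then constant. Both terms range over the open simplex, so the constant is zero and $L$ is the identity. Thus $\tilde B_ip(t)=B_ip(t)$ for $t\le\tau$. Generically these $p(t)$ span $\mathbb R^J$, and so $\tilde z=z$. Q.E.D.

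## 5 Two Illustrations

The models of GJ contain zero restrictions and constant transition probabilities, so they need a separate argument.

**Proposition 5:**

i) The three-state model is generically locally identified if and only if $T\ge6$. It is generically regular and globally identified if $T\ge7$.

ii) The five-state model is generically regular and globally identified if $T\ge9$. If $T\le8$, it is generically not locally identified.

**Proof:** The local statements follow from the order condition and Propositions 3 and 4. Additional dates preserve global identification, so we take $T=7$ in i) and $T=9$ in ii). Let $z$ be generic and $Y(\tilde z)=Y(z)$.

i) The indices $v_4,v_5$ are free. The identity $\tilde I_5=M(I_5)$ shows that $L$ induces an affine bijection of $(0,1)$. Hence either $\tilde\pi_t=\pi_t$ at all dates, or $\tilde\pi_t=1-\pi_t$ at all dates. We have

$$D_{t+1}-D_t=\mu_2(1-D_t)-(\mu_2-\mu_1)S_t. \tag{5.1}$$

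Differentiating $D_{t+2}$ with respect to $\pi_t$ gives

$$(\mu_2-\mu_1)(1-\mu_1)S_t=\pm(\tilde\mu_2-\tilde\mu_1)(1-\tilde\mu_1)\tilde S_t,\qquad t=4,5. \tag{5.2}$$

Generically $\mu_1\ne\mu_2$, and the ratio of these two equations is

$$(1-\mu_1)(1-\pi_4)=(1-\tilde\mu_1)(1-\tilde\pi_4).$$

As $\pi_4$ is free, we get $\tilde\pi_t=\pi_t$ and $\tilde\mu_1=\mu_1$, and the sign in (5.2) is positive. Equations (5.1) and (5.2) at $t=4$ then give $\tilde\mu_2=\mu_2$. By (5.1), $\tilde p(t)=p(t)$ for $t\le6$. Finally, $\tilde\ell_t=\ell_t$ and $I_1\neq I_2$ give $(\tilde a,\tilde b)=(a,b)$.

ii) The indices $v_6,v_7,v_8$ are free. The identity $\tilde q_7=M(q_7)$ shows that $L$ induces an affine bijection of the open simplex of $\mathbb R^3$. So $\tilde\pi_t$ is a fixed permutation of $\pi_t$.

For $t=6,7$, the equality $\tilde I_{t+1}=I_{t+1}$ holds for all $\pi_t$. Hence the permutation fixes the third coordinate, $\tilde s_t=s_t$, and

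$$p_{23}U_t+p_{33}I_t=\tilde p_{23}\tilde U_t+\tilde p_{33}I_t. \tag{5.3}$$

Since $s_7=(1-\mu_1)s_6\pi_{61}$, the permutation also fixes the first coordinate, and $\tilde\mu_1=\mu_1$. Therefore $L$ is the identity and $M$ is a translation, say $\tilde U_t=U_t+\lambda$.

The pair $(U_7,I_7)$ ranges over an open set and $p_{23}>0$. So (5.3) gives $\tilde p_{23}=p_{23}$, $\tilde p_{33}=p_{33}$ and $\lambda=0$. The equality $\tilde U_8=U_8$ gives $\tilde p_{22}=p_{22}$. The recursion for $S_t$, run in both directions from $\tilde S_6=S_6$, now shows that $\tilde p(t)=p(t)$ for $t\le8$.

The increment $D_8-D_7$ yields $(\tilde\mu-\mu)'(S_7,U_7,I_7,R_7)'=0$ for all $\pi_6$. Hence $\tilde\mu_j-\mu_j$ is the same for $j=1,2,3$, and so is zero. As $R_7>0$, also $\tilde\mu_4=\mu_4$. The logit coefficients agree because $\tilde\ell_t=\ell_t$ and $q_1,q_2,q_3$ are generically affinely independent. Q.E.D.

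*Remark 2:* The French sample of GJ has 22 dates. Propositions 1 and 5 establish the consistency and asymptotic normality of their estimator at that sample length, for generic parameter values. These are large-$N$ statements, and they do not imply that the estimates are precise.

## 6 Concluding Remarks

In the models considered here, generic identification is decided by comparing the number of observations with the number of unknowns. In the unrestricted model, the aggregation matrix matters only through $K$ and its symmetries.

Two questions remain open. i) When $KT=d$ exactly, we have proved local identification only. ii) The exceptional null set is not described. Under partial observation it contains the homogeneous chains and the stationary initial conditions, and identification should be expected to be weak near them.

## Appendix 1: Proof of Proposition 4

We use Theorem 3 of Ax (1971) in the following form. *Let $g_1,\dots,g_k$ be analytic on a connected open subset of $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(g,\exp g)$ over $\mathbb R$ is at least $k+\operatorname{rank}(\partial g/\partial z)$.*

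For all but countably many real $c$, the functions $cz_1,\dots,cz_d$ can be appended to $g$ without destroying linear independence. Applying the theorem and discarding their $d$ exponentials, we get

$$\operatorname{trdeg}\mathbb R(z,g,\exp g)\ge k+d. \tag{A.1}$$

**Step 1: algebraic independence.** We claim that the components of $z,e_1,\dots,e_\tau$, as functions on $Z$, are algebraically independent. Suppose that this holds up to $e_{t-1}$. By Condition 0, the components of $a,b,q_1,\dots,q_t$ are algebraically independent. So those of $\ell_1,\dots,\ell_t$ are linearly independent modulo constants. They are rational in $z,e_1,\dots,e_{t-1}$, and (A.1) gives the claim up to $e_t$.

A nonzero minor of $G$ therefore remains a nonzero analytic function on $Z$. This proves part i).

**Step 2: reduction to analytic branches.** Choose $d$ components $Y^0$ of $Y$ whose Jacobian determinant is not identically zero. The critical values of $Y^0$ form a null set by Sard's theorem. Their preimage is null as well, since $Y^0$ is almost everywhere a local diffeomorphism. So for generic $z$, both $z$ and all its competitors are regular points of $Y^0$.

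The pairs of regular points with the same $Y^0$ are covered by countably many graphs of local analytic diffeomorphisms $\varphi:O\to Z$, where $O$ is a ball. On each of them, the equality $Y\circ\varphi=Y$ holds either on a null set or everywhere. It thus suffices to treat $\tilde z=\varphi(z)$ with $Y\circ\varphi=Y$ on $O$.

From now on all quantities are functions on $O$. Let $E=\mathbb R(z,e,\tilde z,\tilde e)$. By Step 1, each of the families $(z,e)$ and $(\tilde z,\tilde e)$ is algebraically independent. The chain rule shows that $G$ and $\tilde G$ have the same column space over the meromorphic functions, and hence over $E$.

**Step 3: linear relations between the indices.** Let $\Lambda\subset\mathbb R^{m\tau}\times\mathbb R^{m\tau}$ be the orthogonal complement of the integer vectors $(c,\tilde c)$ for which $c'\ell+\tilde c'\tilde\ell$ is constant. Applying (A.1) to a maximal independent subfamily of $(\ell,\tilde\ell)$ gives

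$$\operatorname{trdeg}E\ge d+\dim\Lambda .$$

The $\mathbb R$-derivations of $E$ form an $E$-vector space of dimension $\operatorname{trdeg}E$. A derivation $\delta$ defines two perturbations $(\xi,u)$ and $(\tilde\xi,\tilde u)$, which together determine it. Since $Y=\tilde Y$,

$$G\xi+Hu=\tilde G\tilde\xi+\tilde H\tilde u. \tag{A.2}$$

If $c'\ell+\tilde c'\tilde\ell$ is constant, so is the monomial $e^c\tilde e^{\tilde c}$. Applying $\delta$ to both gives $c'u+\tilde c'\tilde u=0$. So $\delta\mapsto(u,\tilde u)$ maps into $\Lambda\otimes E$.

On the kernel of this map, (A.2) determines $\tilde\xi$ from $\xi$. The kernel thus has dimension at most $d$, and the map is onto. Consequently, for every $(u,\tilde u)\in\Lambda$, the vector $Hu-\tilde H\tilde u$ lies in the common column space of $G$ and $\tilde G$. By Condition 1, $u$ is constant in time if and only if $\tilde u$ is.

By Step 1, $\Lambda$ projects onto each factor. Modulo constant sequences, it is therefore the graph of a linear bijection defined over $\mathbb Q$. Let $W=\mathbb R^\tau/\mathbb R\mathbf 1$, and let brackets denote classes in $W\otimes E$. Write $\ell^k$ and $q^j$ for the time series of the components of $\ell_t$ and $q_t$. Differences of values of $(\ell,\tilde\ell)$ lie in $\Lambda$, so

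$$[\ell^k]=\sum_l Q_{kl}[\tilde\ell^{\,l}]+\omega_k, \tag{A.3}$$

where $\omega_k\in W$ and $(Q_{kl})$ is an invertible block matrix of endomorphisms of $W$ with rational entries. Exponentiating (A.3) shows that every derivation satisfies

$$[\delta\log e^k]=\sum_lQ_{kl}[\delta\log\tilde e^{\,l}]. \tag{A.4}$$

**Step 4: the relations do not mix dates.** Let $X$ be the $E$-span of $[q^1],\dots,[q^r]$, and define $\tilde X$ likewise. Extend the derivation $\partial/\partial\tilde b_{lj}$ of $\mathbb R(\tilde z,\tilde e)$ to a derivation $\delta$ of $E$. It annihilates $\tilde e$, $\tilde q$ and $Y$. By (A.4), $\delta\log e_t$ is constant in time. By Condition 2, $\delta$ annihilates $p(1)$, $\gamma$ and $e$, and hence $q$. Applying $\delta$ to (A.3) gives $Q_{kl}[\tilde q^j]\in X$. Thus

$$Q_{kl}\tilde X\subset X\quad\text{for all }k,l. \tag{A.5}$$

We deduce that each $Q=Q_{kl}$ is a scalar.

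In Examples 1 and 3, a nonzero linear combination $y$ of the regressors is observed up to an additive constant, so $[y]\in X\cap\tilde X$. By Condition 0, $X$ has a basis $[y],y_2,\dots,y_r$ with algebraically independent coordinates. Hence

$$Q[y]\wedge[y]\wedge y_2\wedge\dots\wedge y_r=0$$

is a polynomial identity. As $\dim W\ge r+1$, it forces $Qw\wedge w=0$ for all $w\in W$. So $Q$ is a scalar.

In Example 2, put $D=(D_1,\dots,D_\tau)$ and $D^+=(D_2,\dots,D_{\tau+1})$. Then $X$ is spanned by $[D^+]-(1-\mu_1)[D]$, and $\tilde X$ by $[D^+]-(1-\tilde\mu_1)[D]$. By (A.5),

$$Q\big([D^+]-(1-\tilde\mu_1)[D]\big)\wedge[D]\wedge[D^+]=0 .$$

The functions $\tilde\mu_1,D_1,\dots,D_{\tau+1}$ are algebraically independent, since $\tilde\gamma,D_1,\tilde I_1,\dots,\tilde I_\tau$ are. So $Q[D]\wedge[D]\wedge[D^+]=0$ identically. For generic $D$, the planes spanned by $[D]$ and $[D^+]$ for two values of $D_{\tau+1}$ meet in the line through $[D]$. Again $Q$ is a scalar.

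We now regard $(Q_{kl})$ as an invertible rational $m\times m$ matrix $\bar Q$. By (A.5), $\tilde X\subset X$, and by (A.3), $\omega_k\in X$. A fixed vector that lies in a generic proper subspace is zero, so $\omega_k=0$. Therefore

$$\tilde\ell_t=\tilde\ell_1+\bar Q^{-1}(\ell_t-\ell_1)=:L(\ell_t),\qquad \tilde q_t=M(q_t).$$

The coefficients of the affine map $M$ are rational in $q_t,\tilde q_t$, $t\le r+1$.

**Step 5: freeing the last indices.** Let $E_0=\mathbb R(p(1),\gamma,e_1,\dots,e_\sigma)$. A derivation of $E$ that vanishes on $E_0$ annihilates the observations in Condition 2. By (A.4) and Step 4, it also satisfies $\delta\log\tilde e_1=\dots=\delta\log\tilde e_\sigma$. By Condition 2, it annihilates $\tilde p(1),\tilde\gamma,\tilde e_1,\dots,\tilde e_\sigma$. These elements are therefore algebraic over $E_0$. So are the coefficients of $M$, because $r\le\sigma$.

Choose a positive integer $k$ such that $k\bar Q^{-1}$ is an integer matrix, and put $\eta_t=(e_t/e_1)^{1/k}$ for $t>\sigma$. The components of the $\eta_t$ are algebraically independent over the algebraic closure of $E_0$. The ratios $e_t/e_1$ and $\tilde e_t/\tilde e_1$ are Laurent monomials in $\eta_t$.

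The equalities $\tilde Y=Y$ and $\tilde q_t=M(q_t)$ are thus rational equations in the $\eta_t$, with coefficients algebraic over $E_0$. They must hold identically in the $\eta_t$. Evaluating their coefficients at a generic $z\in O$ proves part ii). Q.E.D.

## Appendix 2: Rank Conditions in the Unrestricted Model

The proof is a dimension count, in the spirit of Sauer, Yorke, Casdagli (1991) and Sontag (2002). For $\mathbf 1'p=1$, let $\Sigma(p)=\operatorname{diag}(p)-pp'$. In this appendix, $p_i$ is row $i$ of $P$, written as a column. The matrices $P$ with unit row sums form an affine space of dimension $m=Jn$.

**Lemma 1:** Work over an algebraically closed field containing $\mathbb R$. Fix a vector $x$ with nonzero coordinates, a vector $h\in V$, and vectors $w_1,\dots,w_J$ modulo $\mathbf 1$, of which $s$ are nonzero. Consider the matrices $P$ with unit row sums such that

$$A\sum_i\big(h_ip_i+x_i\Sigma(p_i)w_i\big)=0 .$$

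a) They form a set of dimension at most $m-\min(s,K)$.

b) If $(h,w)\ne0$, the dimension is at most $m-1$.

c) If $P'x$ is also prescribed, the dimension is at most $m-n-\min(s,K)+1$.

**Proof:** By intersecting the projective closure with the hyperplane at infinity, we bound the dimension by that of the cone

$$\mathcal C=\Big\{\rho\in V^J:\ \sum_i x_i(w_i'\rho_i)A\rho_i=0\Big\}.$$

The points where all $w_i'\rho_i$ vanish form a subspace of codimension $s$. If $w_i'\rho_i\ne0$, the differential of $\rho_i\mapsto(w_i'\rho_i)\rho_i$ has eigenvalues $w_i'\rho_i$ and $2w_i'\rho_i$, so it is invertible on $V$. At such a point $\mathcal C$ has codimension $K$. This proves a), and also b) when $w\ne0$. When $w=0$ and $h\neq0$, the equation is linear and nontrivial.

In c), the cone is also subject to $\sum_ix_i\rho_i=0$. Choose an index $j$, with $w_j=0$ if $s<J$. Intersecting with $\{w_j'\rho_j=0\}$ lowers the dimension by at most one. Dropping $\rho_j$ embeds this section in the analogous cone for the other $n$ rows. Since $K\le n$, the argument for a) bounds the dimension of that cone by $m-n-\min(s,K)$. Q.E.D.

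**Proof of Proposition 3 i):** Full column rank can be checked at $b=0$. We work over $\mathbb F=\mathbb R(p(1),P_1,\dots,P_\tau)$, which has transcendence degree $n+m\tau$. Put $h_t=\delta p(t)$ and $\Delta_i=\delta B_i$. The equation $G\xi+\varepsilon Hu=0$ reads

$$h_{t+1}=P_t'h_t+\sum_i p_i(t)\,\Sigma(p_{t,i})\,w_{t,i},\qquad w_{t,i}=\Delta_ip(t)+\varepsilon u_{t,i},\qquad Ah_t=0, \tag{A.6}$$

where $p_{t,i}$ is row $i$ of $P_t$ and the last equation holds for $t\le T$.

We show that (A.6) has no nonzero solution with $\varepsilon\in\{0,1\}$ when $KT\ge d+\varepsilon$ and $u$ is not constant. This gives both the rank of $G$ and Condition 1. The assumption on $T$ implies

$$K\tau\ge n-K+nJ^2+\varepsilon,\qquad \tau\ge J^2. \tag{A.7}$$

Suppose that a nonzero solution exists. If $\varepsilon=0$, scale it so that one coordinate equals 1. Call row $i$ *inactive* if $\Delta_i+\varepsilon u_{t,i}\mathbf 1'=0$ for some $t$, and *active* otherwise. For an inactive row, $\Delta_i$ is a real matrix. Let $s$ be the number of active rows.

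**Step 1: zeros of active rows.** For an active row, let $\mathcal T_i=\{t\le\tau:w_{t,i}=0\}$. We claim that $|\mathcal T_i|\le J$. The $p(t)$ are independent generic points of the hyperplane $\mathbf 1'p=1$. Any $J$ of them are linearly independent. Any $J+1$ of them satisfy a relation $\sum c_tp(t)=0$ whose coefficients are generic subject to $\sum c_t=0$.

If $J+1$ dates lay in $\mathcal T_i$, we would have $\sum c_t\varepsilon u_{t,i}=0$, so $\varepsilon u_{t,i}$ would be the same at those dates. Then $\Delta_i+\varepsilon u_{t,i}\mathbf 1'$ would annihilate a basis, and the row would be inactive.

Let $\zeta=\sum_i|\mathcal T_i|$. Call a date *special* if it exceeds 1 and belongs to some $\mathcal T_i$. Let $\nu\le\zeta$ be the number of special dates.

**Step 2: counting.** We build $\mathbb F$ from $\mathbb R$ in three stages.

1. Adjoin $p(1)$ and the $p(t)$ at special dates. The transcendence degree is $n+n\nu$.

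2. Adjoin $(h_1,\Delta)$. The constraints $Ah_1=0$ and $w_{t,i}=0$ for $t\in\mathcal T_i$, together with the normalization, limit the increase to $n-K+n(Js-\zeta)-1+\varepsilon$.

3. Adjoin $P_1,\dots,P_\tau$ in order. When $P_t$ is adjoined, the field already contains $p(t)$, $h_t$ and $w_t$. Apply Lemma 1 c) if $t+1$ is special, and Lemma 1 a) otherwise. The total increase is at most $m\tau-\tau\min(s,K)+\zeta-(n-1)\nu$.

The three contributions add up to at least $n+m\tau$. Since $n\ge2$ and $\nu\le\zeta$,

$$\tau\min(s,K)\le n-K+nJs-1+\varepsilon .$$

If $s\ge K$, this contradicts the first inequality in (A.7). If $1\le s<K$, the second inequality gives $Js\le n-K$, which is false. Hence $s=0$.

**Step 3: no active row.** The $w_t$ are now real. If $(h_t,w_t)\ne0$ for all $t\le\tau$, the same count with Lemma 1 b) gives $\tau\le n-K$, contradicting (A.7). So $(h_{t_0},w_{t_0})=0$ for some $t_0$.

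The matrices $P_t$ are invertible. If all $w_t$ vanished, we would get $h_1=0$ and $\Delta_i+\varepsilon u_{t,i}\mathbf 1'=0$ for all $t,i$. As $u$ is not constant, the solution would be zero.

Let then $t$ be a date nearest to $t_0$ with $w_t\ne0$. Either $h_t=0$ or $h_{t+1}=0$. With $g=\sum_ip_i(t)\Sigma(p_{t,i})w_{t,i}$, this gives

$$Ag=0\qquad\text{or}\qquad A(P_t')^{-1}g=0,$$

identically in the independent variables $p(t)$ and $P_t$. Specialize to $p(t)=\mathbf 1_i$, where $w_{t,i}\ne0$.

The first identity contradicts Lemma 1 b). For the second, take $p_{t,i}$ positive, so that $g$ is a nonzero element of $V$. Choose $j$ with $A(\mathbf 1_j-\mathbf 1_i)\ne0$, set $p_{t,j}=p_{t,i}+g$, and complete these two rows to an invertible $P_t$. Then $(P_t')^{-1}g=\mathbf 1_j-\mathbf 1_i$, a contradiction.

**Step 4: Condition 2.** If $KT>d$, then $\tau\ge J^2+1$, so $\sigma=\tau-2\ge m+n$. A perturbation as in Condition 2 satisfies the recursion in (A.6) with $w_t=w$ for $t\le\sigma$, and $Ah_t=0$ for $t\le\sigma+1$.

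If $(h_1,w)\ne0$, then $(h_t,w)\ne0$ for all $t\le\sigma$. Adjoin $p(1)$, then $(h_1,w)$, then the $P_t$ in order. Lemma 1 b) gives $\sigma\le n-K+m$, a contradiction. Q.E.D.

## Appendix 3: Rank Conditions in the Epidemiological Models

We again set $b=0$, so that $\delta\log e_t=\delta a+\delta b\,q_t+\varepsilon u_t$. Full column rank may be checked after invertible changes of the unknowns, followed by specializations or limits of the free variables. We also use the rank stabilization argument of observability theory.

**Lemma 2:** Let $\rho_1,\rho_2,\dots$ be row vectors of length $k$ over a field, whose span has dimension $k$. Suppose that a field endomorphism sends each $\rho_t$ to $\rho_{t+1}\Omega$, for a fixed invertible matrix $\Omega$. Then $\rho_1,\dots,\rho_k$ are linearly independent.

**Proof:** Suppose that $\rho_{j+1}$ lies in the span of $\rho_1,\dots,\rho_j$. Applying the endomorphism repeatedly shows that all later rows do. So $j\ge k$. Q.E.D.

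**Proof of Proposition 3 ii):** Suppose that $\delta D_t=0$ for $t\le k+2$. The equation for deaths gives

$$\frac{\delta S_t}{S_t}=\frac{\delta\mu_1+\delta\mu_2\,I_t/S_t}{\mu_2-\mu_1},\qquad t\le k+1 .$$

Put $\psi_1=-\delta\mu_1/(1-\mu_1)$ and $\psi_2=\delta\mu_2/(\mu_1-\mu_2)$. If both vanish, so do $\delta\gamma$ and $\delta p(1)$. From $1+e_t=(1-\mu_1)S_t/S_{t+1}$ we get

$$\delta\log e_t=\Big(1+\frac1{e_t}\Big)\Big[\psi_1+\psi_2\Big(\frac{I_{t+1}}{S_{t+1}}-\frac{I_t}{S_t}\Big)\Big],\qquad t\le k .$$

Now specialize to $\mu_1=\mu_2=0$ and $D_1=0$, with the $S_t$ as free variables. The equations become

$$\frac{\psi_1S_t}{S_t-S_{t+1}}+\frac{\psi_2}{S_{t+1}}=\delta a+\delta b\,(1-S_t)+\varepsilon u_t,\qquad t\le k .$$

The four coefficient sequences are linearly independent. Indeed, a relation between them involves finitely many variables in its coefficients, and so is an identity in $S_t,S_{t+1}$ for large $t$.

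By Lemma 2, applied to the time shift, the first four equations determine $(\psi_1,\psi_2,\delta a,\delta b)$. This gives rank $d$ for $T=6$. With $\delta b$ removed, the first three equations determine the other unknowns, which is Condition 2 with $\sigma=3$.

Finally, take $T=7$ and $\varepsilon=1$. The solution of the first four equations does not involve $S_6$, so the fifth equation is an identity in $S_6$. Its poles give $\psi_1=\psi_2=0$. The real sequence $u$ is then affine in the generic sequence $S$, so it is constant. Q.E.D.

**Proof of Proposition 3 iii):**

**Step 1: a limiting system.** Use the flows $x_t=s_t\pi_{t2}$ and $y_t=s_t\pi_{t3}$ as free variables, so that $e_t=(x_t,y_t)/S_{t+1}$. Put

$$\beta=p_{23},\qquad F_t=\sum_{j<t}x_j,\qquad C_t=\sum_{j<t}(x_j+y_j).$$

Specialize to $\mu_1=\mu_3=\mu_4=p_{22}=p_{33}=0$. Then

$$U_{t+1}=x_t,\qquad I_{t+1}=\beta U_t+y_t,\qquad S_t=S_1-C_t .$$

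Suppose that $\delta I_t=\delta D_t=0$ for $t\le9$. Write $\delta\mu=-\mu_2\psi$, where $\psi$ has four components. The equation for deaths gives $\delta U_t=\psi'(S_t,U_t,I_t,R_t)'$ for $t\le8$.

Now set $\mu_2=0$. The living population is then constant, and an invertible change of $\psi$ gives

$$\delta U_t=\phi_0+\phi_1C_t+\phi_2I_t+\phi_3U_t,\qquad t\le8 .$$

Write $\delta U_9$ as the same expression plus a further unknown $\chi$. Replace $\delta p_{23},\delta p_{33},\delta p_{22}$ by

$$\phi_4=-\beta\phi_3-\delta p_{23},\qquad \phi_5=-\beta\phi_2-\delta p_{33},\qquad \phi_6=-\delta p_{22}.$$

The linearized recursions are

$$\delta x_t=\phi_3x_t+N_{t1}+\chi 1_{t=8},\qquad \delta y_t=N_{t2},\qquad \delta S_{t+1}=\delta S_1-\sum_{j\le t}(\delta x_j+\delta y_j),$$

where

$$\begin{aligned}
N_{t1}&=\phi_0+\phi_1C_{t+1}+\phi_2I_{t+1}+\phi_6U_t,\\
N_{t2}&=-\beta\phi_0-\beta\phi_1C_t+\phi_4U_t+\phi_5I_t .
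\end{aligned}$$

Put $\delta S_1=\kappa_1S_1^2$ and $\phi_3=-\kappa_2S_1$. As a linear form in the unknowns,

$$\delta S_{t+1}/S_{t+1}=\kappa_1S_1+\kappa_1C_{t+1}+\kappa_2F_{t+1}+O(1/S_1).$$

Absorb the terms $\kappa_1S_1$ and $\phi_3$ into the unknown intercepts, now called $\alpha_1,\alpha_2$, and let $S_1\to\infty$. The equation for $\delta\log e_{81}$ only determines $\chi$. The other equations become

$$N_{t1}/x_t-\kappa_1C_{t+1}-\kappa_2F_{t+1}=\alpha_1+\delta b_1U_t+\delta c_1I_t+\varepsilon u_{t1},\qquad t\le7, \tag{A.8}$$

$$N_{t2}/y_t-\kappa_1C_{t+1}-\kappa_2F_{t+1}=\alpha_2+\delta b_2U_t+\delta c_2I_t+\varepsilon u_{t2},\qquad t\le8. \tag{A.9}$$

There are 14 unknowns besides $\varepsilon$. For $k\le7$, the equations with $t\le k$ use only the observations $I_1,\dots,I_{k+1}$ and $D_1,\dots,D_{k+2}$.

**Step 2: nonsingular subsystems.** Lemma 2 applies to each of the following families of columns, both for generic $\beta$ and for $\beta=0$:

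- $(U_t/y_t,\ I_t/y_t,\ C_{t+1},\ F_{t+1},\ 1,\ U_t,\ I_t)$;
- $(1/x_t,\ C_{t+1}/x_t,\ I_{t+1}/x_t,\ U_t/x_t,\ 1,\ U_t,\ I_t)$;
- $(1/y_t,\ C_t/y_t,\ U_t/y_t,\ I_t/y_t,\ 1,\ U_t,\ I_t)$;
- $(I_{t+1}/x_t,\ U_t/x_t,\ 1,\ U_t,\ I_t)$.

It also applies after deleting one or both of the last two columns. Indeed, the time shift sends $C_t$ to $C_{t+1}-C_2$ and $F_t$ to $F_{t+1}-F_2$, which amounts to an invertible column operation. For large $t$, the quantities $U_t,I_t,C_t,F_t,x_t,y_t$ are algebraically independent over any given finite set of variables. So the columns are linearly independent.

At $\beta=0$, the system is block triangular, and its diagonal blocks are the first two families. Hence the equations with $t\le7$ determine the 14 unknowns, also for generic $\beta$. It follows that the 17 observations other than $I_9$ have a nonsingular Jacobian. With the four slopes and $\varepsilon$ removed, the equations with $t\le5$ determine the ten remaining unknowns. This is Condition 2 with $\sigma=5$.

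**Step 3: time effects.** Let $\beta$ be generic, and suppose that (A.8)–(A.9) has a solution with $\varepsilon=1$. By Step 2, the solution does not involve $x_8,y_8$. So (A.9) at $t=8$ is an identity in these two variables, which gives

$$\kappa_1=\kappa_2=0,\qquad N_{82}=0,\qquad \alpha_2+\delta b_2U_8+\delta c_2I_8+u_{82}=0. \tag{A.10}$$

By the third family, equations (A.9) for $t\le7$ determine their seven remaining unknowns as functions not involving $x_7$. As $U_8=x_7$, (A.10) gives $\delta b_2=0$.

The other six unknowns are then determined by the dates $t\le6$, and do not involve $x_6,x_7,y_7$. The Jacobian determinant of $(C_8,U_8,I_8)$ with respect to these three variables is $1-\beta\neq0$. So (A.10) gives

$$\phi_0=\phi_1=\phi_4=\phi_5=\delta c_2=0 .$$

By (A.9), $u_{t2}$ is constant for $t\le8$.

By the fourth family, equations (A.8) for $t\le5$ determine their five remaining unknowns as functions not involving $x_6,y_6,x_7,y_7$. The equation at $t=7$ then gives $\phi_2=\phi_6=\delta b_1=\delta c_1=0$. So $u_{t1}$ is constant for $t\le7$.

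This proves Condition 1, except when $u$ differs from a constant sequence only in the entry $u_{81}$. In that case we subtract the constant sequence and return to the exact equation $G\xi+\varepsilon Hu=0$. The 17 observations other than $I_9$ do not involve $u_8$, so they force $\xi=0$. The last equation is

$$0=\delta I_9=-\varepsilon\, s_8\,\pi_{82}\,\pi_{83}\,u_{81},$$

and so $\varepsilon=0$. Q.E.D.
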